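\documentclass[conference,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Ein}{Ein}

\begin{document}

\title{Read-Copy-Update with Poisson Reads: Optimal Timers and a Sharp Bound on the Memory Saved by Adaptive Writing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Read-Copy-Update (RCU) writer keeps shared data fresh by publishing new copies, and each old copy occupies memory until its readers finish. This paper asks how little memory suffices for a prescribed average age. We consider a system in steady state with Poisson read requests, i.i.d.\ read times of finite mean, and i.i.d.\ write times of finite variance. We find the exact age-memory trade-off for timer writers, which decide at each publication how long to wait before writing again. We then prove that a causal writer that watches the readers can lower the average number of copies, at equal age, by at most a factor $C\approx1.659$. No smaller constant holds for all read and write distributions. For the memoryless model of Ramani, Chen and Yates, we also obtain the distribution of the number of copies, correct their formula for its mean, and bound the mean to within one copy.
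\end{abstract}

\section{Introduction}
The modules of a real-time application often exchange state through shared memory. In a mapping system, for example, one module revises a map while others run long computations on it. Read-Copy-Update (RCU) \cite{rcu} lets these modules proceed without blocking one another, but it may keep several versions of the map in memory at once. Frequent writing reduces the age of the data and also spreads the readers over more versions.

This trade-off was formulated by Ramani, Chen and Yates \cite{rcy}. In their \emph{memoryless model}, the writer never pauses, write times are exponential $(\alpha)$, requests are Poisson $(\lambda)$, and read times are exponential $(\mu)$. Their theorem gives the average age $2/\alpha$, a series for the mean number $\E[N]$ of active updates, and the bounds
\begin{equation}
\E[N]\le 1+\sum_{k\ge1}\frac{q^k}{q^k+\alpha/\lambda}\le 1+\frac{\lambda}{\mu},
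\quad q=\frac{\alpha}{\alpha+\mu}.
\label{eq:old}
\end{equation}
These results describe one writer. They leave open how much memory is \emph{necessary} at a given age, and whether a writer can do much better by observing the read locks.

Related work compares the freshness of RCU and lock-based synchronization \cite{lock}, and optimizes the sampling decisions of a reader \cite{access}. The reclamation of old versions has been studied from a worst-case viewpoint \cite{gc}. In the age of information literature, Yates \cite{lazy} and Sun et al.\ \cite{wait} showed that waiting between updates can reduce age, and found the best waits under a constraint on the update rate. We adopt their model of a source that may wait. Memory behaves differently from a rate constraint, because the cost of an update depends on the readers it collects while it is current.

To our knowledge, \cite{rcy} is the strongest earlier result on this trade-off. We improve it in three ways, assuming Poisson requests and steady state throughout.
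\begin{enumerate}
\item In the memoryless model, we give the law of $N$ and bounds on $\E[N]$ that are less than one copy apart. Our upper bound is always below \eqref{eq:old}. The series stated in \cite{rcy} as the value of $\E[N]$ turns out to be a strict upper bound.
\item For general read and write times, we determine the least footprint of a timer writer at a given age. With a constant write time, periodic writing is optimal in this class for every read-time distribution.
\item We prove that no causal writer improves on the best timer footprint by more than a factor $C\approx1.659$, even if it learns the duration of each read on arrival. The constant is sharp.
\end{enumerate}
The third result is our main contribution. The law in the first comes from recognizing a classical occupancy scheme, the Ewens case of the Bernoulli sieve \cite{ewens,sieve}.

\subsection{Read-Copy-Update (RCU) Overview}
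An RCU writer prepares a new version in a private copy and publishes it by switching a pointer. A reader locks the version that is current when it arrives and keeps that version until it is done. A replaced version is in its \emph{grace period} while it still has readers. Following \cite{rcy}, we assume that a replaced version is reclaimed as soon as its own last reader leaves. An update is \emph{active} if it is current or in its grace period. The copy under construction is not counted.

\section{System Model and Main Results}
Read requests arrive as a rate $\lambda$ Poisson process. Their durations are i.i.d.\ copies of $X$, with $\bar F(x)=\Prob(X>x)$ and $\E[X]=1/\mu\in(0,\infty)$. We write $\rho=\lambda/\mu$.

Update $n$ is published at time $t_n$. The writer then waits for a time $Z_n\ge0$, takes a fresh sample, and spends a time $Y_{n+1}$ writing it. A write cannot be aborted and is published on completion. Thus update $n$ is current for a time $W_n=t_{n+1}-t_n=Z_n+Y_{n+1}$, during which the age is $\Delta(t)=Y_n+t-t_n$. The write times are i.i.d.\ copies of $Y$, independent of the reads, with $\bar y=\E[Y]>0$ and $\E[Y^2]<\infty$. Requests in $(t_n,t_{n+1}]$ lock update $n$. Its \emph{lifetime} $L_n$ is the time from its publication to its reclamation, and $N(t)$ is the number of active updates.

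To describe what the writer knows, take a typical cycle, set $t_0=0$, and write $Z,W,L$ for $Z_0,W_0,L_0$. Let $\F_0$ contain the past, including $Y_0$, and the writer's private randomness. The later requests have arrival times and durations $(A_i,X_i)$ independent of $\F_0$. Let $\F_t$ be generated by $\F_0$ and the pairs with $A_i\le t$. The write time $Y_1$ is independent of $\F_\infty$.
\begin{itemize}
\item For a \emph{causal writer}, $Z$ is an $(\F_t)$ stopping time.
\item For a \emph{timer writer}, $Z$ is $\F_0$-measurable.
\end{itemize}
Every timer writer is causal. The writer of \cite{rcy} is the timer writer with $Z=0$.

We consider writers in steady state, meaning that $(Y_n,Z_n,L_n)$ is stationary and ergodic with $\E[Z^2]<\infty$. By the ergodic theorem and Little's law \cite{little}, the time averages of $\Delta(t)$ and $N(t)$ are
\begin{equation}
\E[\Delta]=\frac{\E[Y_0W+W^2/2]}{\E[W]},\qquad
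\E[N]=\frac{\E[L]}{\E[W]}.
\label{eq:avg}
\end{equation}
We call $\E[N]$ the \emph{footprint}. Let $N^*(\delta)$ be the infimum of the footprint over timer writers with $\E[\Delta]\le\delta$, and let $\delta_{\min}$ be the infimum of $\E[\Delta]$ over timer writers.

\subsection{Main Results}
For $s,t,w,z\ge0$, define
\begin{align}
u_s(t)&=\exp\Big(-\lambda\int_s^{s+t}\bar F(x)\,dx\Big),\label{eq:u}\\
\ell(w)&=w+\int_0^\infty\big(1-u_s(w)\big)\,ds,\label{eq:ell}\\
G(z)&=\E[\ell(z+Y)].
\end{align}
Given a price $\gamma>0$ on age, put
\begin{equation}
\Psi_\beta(y,z)=G(z)+\gamma\Big[\frac{(y+z)^2}{2}-\beta(y+z)\Big].
\end{equation}
Let $\beta_\gamma$ be the root of $\E[\min_{z\ge0}\Psi_\beta(Y,z)]=0$, which we show is unique, and let
\begin{equation}
y_\gamma=\beta_\gamma-\inf_{z>0}\Big\{\frac{G(z)-G(0)}{\gamma z}+\frac z2\Big\}.
\end{equation}
Finally, define
\begin{equation}
R(x)=\Big(1+\frac1x\Big)^2\big(1-e^{-x^2/(1+x)}\big),\quad C=\max_{x>0}R(x).
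\label{eq:C}
\end{equation}
The maximum exists because $R(1)>1$ and $R\to1$ at $0$ and at $\infty$. Numerically, $C\approx1.659$, attained near $x=1.83$.

\begin{theorem}\label{thm:main}
In the model above, the following hold.
\begin{enumerate}
\item[(a)] With $V=Y_0+Z$, every causal writer has
\begin{equation}
\E[\Delta]=\bar y+\frac{\E[V^2]}{2\E[V]},\label{eq:age}
\end{equation}
and every timer writer has $\E[N]=\E[G(Z)]/\E[V]$.

\item[(b)] In the memoryless model, let $\theta=\alpha/\mu$. In steady state,
\begin{equation}
N\overset{d}{=}1+\sum_{j=1}^{J}I_j,\label{eq:law}
\end{equation}
where $J$ is Poisson $(\rho)$, $I_j$ is Bernoulli $(\theta/(\theta+j))$, and all are independent. Moreover,
\begin{equation}
\theta\ln\Big(1+\frac{\rho}{\theta+1}\Big)\le\E[N]-1\le\theta\ln\Big(1+\frac\rho\theta\Big).
\label{eq:log}
\end{equation}
The two sides differ by less than $1$, and the resulting upper bound on $\E[N]$ is strictly below both bounds in \eqref{eq:old}.

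\item[(c)] For every $\delta>\delta_{\min}$,
\begin{equation}
N^*(\delta)=\max_{\gamma>0}\ \gamma(\beta_\gamma+\bar y-\delta).\label{eq:front}
\end{equation}
Among timer writers, $\E[N]+\gamma\E[\Delta]$ is minimized by the following rule. After a write of duration $y\ge y_\gamma$, do not wait. After a write of duration $y<y_\gamma$, wait for the largest root $z$ of
\begin{equation}
G'(z)+\gamma(y+z-\beta_\gamma)=0.\label{eq:root}
\end{equation}
If the write time is a constant $d$, then for every $\delta\ge3d/2$,
\begin{equation}
N^*(\delta)=\frac{\ell(w)}{w},\qquad w=2(\delta-d),\label{eq:per}
\end{equation}
and publishing with period $w$ attains this value.

\item[(d)] For every causal writer there is a timer writer with the same average age, the same update rate, and at most $C$ times the footprint. Hence every causal writer with $\E[\Delta]\le\delta$ has
\begin{equation}
\E[N]\ge N^*(\delta)/C.\label{eq:converse}
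\end{equation}
No smaller constant makes \eqref{eq:converse} true in general, even for constant read times and exponential write times.
\end{enumerate}
\end{theorem}

For the distributions and the age considered in \cite{rcy}, the best causal footprint can be located more precisely at high load. Let $b\approx1.594$ be the positive root of $b=2(1-e^{-b})$, let $\kappa=1+b/2\approx1.797$, and let $\Ein(x)=\int_0^x(1-e^{-t})\,dt/t$.

\begin{corollary}\label{cor:exp}
Let write times be exponential $(\alpha)$ and read times exponential $(\mu)$, and let $n_0$ be the footprint of the writer that never waits. The timer $Z=(b/\alpha-Y_0)^+$ has the same age $2/\alpha$. Its footprint is strictly less than $n_0$ and at most
\begin{equation}
1+\theta\Ein(\rho)/\kappa.\label{eq:corup}
\end{equation}
Every causal writer with age at most $2/\alpha$ has footprint at least
\begin{equation}
1+(n_0-1)/\kappa.\label{eq:corlow}
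\end{equation}
For fixed $\alpha$ and $\mu$, the gap between \eqref{eq:corup} and \eqref{eq:corlow} is bounded in $\lambda$. Thus the optimal footprint at this age is asymptotic to $n_0/\kappa$ as $\lambda\to\infty$.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}
\subsection{Proof of Theorem~\ref{thm:main}(a)}
The age calculation is that of \cite{lazy,wait}. Since $Y_1$ is independent of $(Y_0,Z)$ and has the law of $Y_0$, we have $\E[W]=\E[V]$ and
\[
\E[Y_0W+W^2/2]=\E[V^2]/2+\bar y\,\E[V].
\]
Now \eqref{eq:age} follows from \eqref{eq:avg}.

For the footprint, let
\[
M_t=\max_{0<A_i\le t}(A_i+X_i-t)^+,
\]
with $\max\emptyset=0$. This is the longest remaining read among the requests in $(0,t]$, so $L=W+M_W$. The number of these requests with remaining time above $s$ is Poisson with mean $\lambda\int_0^t\bar F(s+t-a)\,da$. Therefore
\begin{equation}
\Prob(M_t\le s)=u_s(t),\qquad \E[w+M_w]=\ell(w).\label{eq:Mlaw}
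\end{equation}
Since $1-u_s(w)\le\lambda w\bar F(s)$, we have $\ell(w)\le(1+\rho)w$. For a timer writer, $Z$, $Y_1$ and the requests of the cycle are independent. Hence $\E[L]=\E[\ell(W)]=\E[G(Z)]$, which proves (a).

\subsection{Proof of Theorem~\ref{thm:main}(b)}
We use the spacing argument for the Bernoulli sieve found in \cite[proof of Prop.~5.1]{sieve}. Look backward from a fixed time. The elapsed times of the reads in progress form a Poisson process of intensity $\lambda e^{-\mu t}$. Their number $J$ is Poisson $(\rho)$, and given $J$ they are i.i.d.\ exponential $(\mu)$. The $J$ spacings between $0$ and the ordered elapsed times are then independent exponentials with rates $J\mu,\dots,2\mu,\mu$.

Moving backward from the current update, we meet one more active update for each spacing that contains a publication. Publications form an independent rate $\alpha$ Poisson process. The spacing of rate $j\mu$ therefore contains one with probability $\alpha/(\alpha+j\mu)$, independently of the other spacings. This proves \eqref{eq:law}.

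For a Poisson variable, $\frac{d}{d\rho}\E[f(J)]=\E[f(J+1)-f(J)]$ when $f$ has bounded increments. Thus $\frac{d}{d\rho}\E[N]=\theta\,\E[1/(\theta+J+1)]$. Two applications of Jensen's inequality give
\[
\frac1{\theta+\rho+1}\le\E\Big[\frac1{\theta+J+1}\Big]
=\frac1\rho\E\Big[\frac{J}{\theta+J}\Big]\le\frac1{\theta+\rho}.
\]
Integration in $\rho$ yields \eqref{eq:log}. Its two sides differ by at most $\theta\ln(1+1/\theta)<1$.

To compare with \eqref{eq:old}, put $x_k=\rho q^k/\theta$, so that $x_{k-1}=x_k(1+1/\theta)$. Then
\[
\theta\ln\frac{1+x_{k-1}}{1+x_k}<\frac{x_k}{1+x_k}=\frac{q^k}{q^k+\alpha/\lambda}.
\]
The left sides sum over $k\ge1$ to $\theta\ln(1+\rho/\theta)$. This proves (b).

The mean of \eqref{eq:law} differs from the series in \cite[Thm.~1(a)]{rcy}, for the following reason. The $k$th most recently replaced update was replaced an Erlang $(k,\alpha)$ time $T_k$ ago, after being current for an independent exponential $(\alpha)$ time $W$. By \eqref{eq:Mlaw}, it is active with probability
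\begin{equation}
\E\big[1-\exp\big(-\rho e^{-\mu T_k}(1-e^{-\mu W})\big)\big].\label{eq:true}
\end{equation}
The derivation in \cite{rcy} treats the events that its readers have finished as independent given $W$, although they all involve the same $T_k$. This replaces $e^{-\mu T_k}$ in \eqref{eq:true} by its mean $q^k$. By strict concavity, every term of that series exceeds the true probability. The bounds \eqref{eq:old} remain valid.

\subsection{Proof of Theorem~\ref{thm:main}(c)}
Parts (c) and (d) rest on a second expression for the mean lifetime. Define
\begin{align*}
\Lambda_s(z)&=\int_0^z\ind\{M_t\le s\}\,dt,\\
U_s(z)&=\E[\Lambda_s(z)]=\int_0^zu_s(t)\,dt.
\end{align*}

\begin{lemma}\label{lem:life}
There is a finite positive measure $\zeta$ on $[0,\infty)$, depending only on $\lambda$ and the laws of $X$ and $Y$, such that for every integrable stopping time $Z$,
\begin{equation}
\E[L]=G(0)+\int\E[\Lambda_s(Z)]\,\zeta(ds).\label{eq:life}
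\end{equation}
This also holds when $Y\equiv0$, in which case $G=\ell$.
\end{lemma}
The proof is in the Appendix. Taking $Z$ constant gives
\begin{equation}
G(z)=G(0)+\int U_s(z)\,\zeta(ds).\label{eq:G}
\end{equation}
Because $\bar F$ is nonincreasing, each $u_s$ is nonincreasing and log-convex, and so also convex. Hence $G'(z)=\int u_s(z)\,\zeta(ds)$ is nonnegative, continuous and convex. With $\zeta_0$ denoting the measure for $Y\equiv0$, we likewise see that
\[
\frac{\ell(w)}{w}=\int\!\!\int_0^1u_s(wr)\,dr\,\zeta_0(ds)
\]
is nonincreasing and convex in $w$.

\emph{Constant write time.} For any timer writer, let $\hat w=\E[W^2]/\E[W]$. This is the mean of $W$ under its size-biased law. Jensen's inequality under that law gives
\begin{equation}
\E[N]=\frac{\E[\ell(W)]}{\E[W]}\ge\frac{\ell(\hat w)}{\hat w}.\label{eq:jensen}
\end{equation}
If $Y\equiv d$, then $\E[\Delta]=d+\hat w/2$ by \eqref{eq:avg}. The age constraint forces $\hat w\le w=2(\delta-d)$, so $\E[N]\ge\ell(w)/w$. The wait $Z=w-d\ge0$ gives equality, which proves \eqref{eq:per}. For any write-time law, \eqref{eq:avg} gives $\E[\Delta]\ge\hat w/2$, and hence
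\begin{equation}
N^*(\delta)\ge\frac{\ell(2\delta)}{2\delta}>1.\label{eq:universal}
\end{equation}

\emph{General write time.} We use the usual parametric treatment of a ratio objective, as in \cite{wait}. The function $\beta\mapsto\E[\min_z\Psi_\beta(Y,z)]$ is finite, concave and positive at $0$, and it decreases at rate at least $\gamma\bar y$. It therefore has a unique root $\beta_\gamma$. By (a), every timer writer satisfies
\begin{equation}
\E[N]+\gamma\E[\Delta]-\gamma(\beta_\gamma+\bar y)
=\frac{\E[\Psi_{\beta_\gamma}(Y_0,Z)]}{\E[V]}\ge0,\label{eq:dual}
\end{equation}
with equality if $Z$ minimizes $\Psi_{\beta_\gamma}(Y_0,\cdot)$. For $z>0$,
\begin{multline*}
\Psi_{\beta_\gamma}(y,z)-\Psi_{\beta_\gamma}(y,0)\\
=\gamma z\Big[\frac{G(z)-G(0)}{\gamma z}+\frac z2+y-\beta_\gamma\Big].
\end{multline*}
Thus $z=0$ is a minimizer exactly when $y\ge y_\gamma$. Now let $y<y_\gamma$. The derivative of $\Psi_{\beta_\gamma}(y,\cdot)$ is the left side of \eqref{eq:root}, which is convex and tends to infinity. The set where it is nonpositive is therefore a bounded interval. Since the minimum is not at $0$, it is attained at the right end of this interval, which is the largest root of \eqref{eq:root}. This root is at most $\beta_\gamma$, so the rule in (c) is admissible and gives equality in \eqref{eq:dual}.

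Inequality \eqref{eq:dual} shows that $N^*(\delta)\ge\gamma(\beta_\gamma+\bar y-\delta)$ for every $\gamma>0$. For the reverse inequality, note from (a) that the pair $(\E[\Delta],\E[N])$ of a timer writer depends only on the conditional law of $Z$ given $Y_0$. Choosing between two such laws by an independent coin in each cycle gives every convex combination of their pairs, as the bias of the coin varies. Hence $N^*$ is convex and nonincreasing.

Dominated convergence in \eqref{eq:ell} gives $\ell(w)/w\to1$ as $w\to\infty$, so long constant waits show that $N^*(\delta)\to1$. Together with \eqref{eq:universal}, this implies that $N^*$ has a subgradient $-\gamma<0$ at each $\delta>\delta_{\min}$. Every timer writer then has $\E[N]+\gamma\E[\Delta]\ge N^*(\delta)+\gamma\delta$. Applying this to the writer that attains equality in \eqref{eq:dual} proves \eqref{eq:front}.

\subsection{Proof of Theorem~\ref{thm:main}(d)}
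By Lemma~\ref{lem:life}, a causal writer saves memory by making the occupation times $\Lambda_s(Z)$ small. The next lemma limits how small they can be, given two moments of $Z$. It is in the spirit of decoupling inequalities for stopped processes \cite{decoupling} and of Lorden's renewal bound \cite{lorden}, but its proof uses neither.

\begin{lemma}\label{lem:key}
Let $Z$ be a stopping time with $0<\E[Z^2]<\infty$, and let $w=\E[Z^2]/\E[Z]$. For every $s\ge0$,
\begin{equation}
\E[Z]\,\frac{U_s(w)}{w}\le C\,\E[\Lambda_s(Z)].\label{eq:key}
\end{equation}
\end{lemma}

Its proof needs the following comparison, which is proved in the Appendix.

\begin{lemma}\label{lem:minor}
Suppose $\bar F(s)>0$ and $w>0$. There are $c,\nu>0$ such that $\tilde U(t)=c(1-e^{-\nu t})/\nu$ satisfies $\tilde U(w)=U_s(w)$ and $\tilde U(t)\le U_s(t)$ for all $t\ge0$.
\end{lemma}

We also use the compensation formula for a marked Poisson process \cite{bremaud}. If $f(t,x)\ge0$ is predictable and $F$ is the law of $X$, then
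\begin{equation}
\E\sum_if(A_i,X_i)=\lambda\,\E\int_0^\infty\!\!\int f(t,x)\,F(dx)\,dt.\label{eq:comp}
\end{equation}
The indicator $\ind\{t\le Z\}$ is predictable for a stopping time $Z$.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
If $\bar F(s)=0$, then $\Lambda_s(Z)=Z$ and $U_s(w)=w$, so the claim holds. Assume $\bar F(s)>0$.

\emph{Step 1: Busy periods.} The set $\{t:M_t>s\}$ is the union of the intervals $[A_i,A_i+X_i-s)$ over reads with $X_i>s$. It is the busy set of an initially empty M/G/$\infty$ queue with arrival rate $\lambda\bar F(s)$. Let $B$ have the law of a busy period of this queue. Let $m$ be the measure on $[0,\infty)$ with a unit atom at $0$ and density $\lambda\bar F(s)\Prob(B>r)$ for $r>0$.

Request $i$ starts a busy period when $M_{A_i-}\le s$ and $X_i>s$. The length $B_i$ of that period is determined by $X_i$ and the later requests. By the strong Markov property, its conditional law given $\F_{A_i}$ depends only on $X_i$. We may thus condition on $\F_{A_i}$ and apply \eqref{eq:comp} to sums over busy periods. Summing the indicators that a busy period covers time $t$ gives
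\[
1-u_s(t)=\int_0^tu_s(a)\,\lambda\bar F(s)\,\Prob(B>t-a)\,da.
\]
In convolution notation this says $u_s*m=1$, and integration gives
\begin{equation}
(U_s*m)(t)=t.\label{eq:renewal}
\end{equation}

\emph{Step 2: A bound for every stopping time.} For $\tau>0$, put $K(\tau)=\int(\tau-r)^+\,m(dr)$. At an idle time $t$, we have $\tau-t\le\tau$. In a busy period begun at $A_i$, we have $\tau-t\le(\tau-(t-A_i))^+$. Hence, on every path,
\[
\int_0^Z(\tau-t)\,dt\le\tau\Lambda_s(Z)+\sum_i\int_0^{B_i}(\tau-r)^+dr,
\]
where the sum is over busy periods with $A_i\le Z$. By \eqref{eq:comp}, applied as in Step~1, the sum has mean
\[
\E[\Lambda_s(Z)]\,\lambda\bar F(s)\int_0^\infty(\tau-r)^+\Prob(B>r)\,dr.
\]
It follows that
\begin{equation}
(\tau-w/2)\,\E[Z]\le K(\tau)\,\E[\Lambda_s(Z)].\label{eq:stop}
\end{equation}

\emph{Step 3: Bounding $K$.} Take $c,\nu,\tilde U$ from Lemma~\ref{lem:minor}. Since $m$ is positive, \eqref{eq:renewal} gives $(\tilde U*m)(t)\le t$. We also have the identity $ct=\tilde U(t)+\nu\int_0^t\tilde U(r)\,dr$. Convolving it with $m$ yields
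\begin{align}
cK(\tau)&=(\tilde U*m)(\tau)+\nu\int_0^\tau(\tilde U*m)(t)\,dt\nonumber\\
&\le\tau+\nu\tau^2/2.\label{eq:K}
\end{align}

\emph{Step 4: Choosing $\tau$.} Let $x>0$ solve $x^2/(1+x)=\nu w$, and take $\tau=x/\nu$. By \eqref{eq:stop} and \eqref{eq:K},
\[
\frac{\E[\Lambda_s(Z)]}{\E[Z]}\ge c\,\frac{x-x^2/(2+2x)}{x+x^2/2}=\frac{c}{1+x}.
\]
On the other hand,
\[
\frac{U_s(w)}{w}=c\,\frac{1-e^{-\nu w}}{\nu w}=R(x)\,\frac{c}{1+x}.
\]
Since $R(x)\le C$, the lemma follows.
\end{proof}

\emph{Construction of the timer writer.} Given a causal writer, let
\[
a(y)=\E[Z\mid Y_0=y],\qquad w(y)=\frac{\E[Z^2\mid Y_0=y]}{a(y)}.
\]
When $a(y)=0$, set $w(y)=1$. By the Cauchy--Schwarz inequality, $a(y)\le w(y)$. After a write of duration $y$, the timer writer waits $Z'=w(y)$ with probability $a(y)/w(y)$, and otherwise sets $Z'=0$.

Given $Y_0$, the waits $Z$ and $Z'$ have the same first two moments. The writers therefore have the same $\E[W]$ and, by \eqref{eq:age}, the same age. The requests of the cycle are independent of $\F_0$, so Lemma~\ref{lem:key} applies conditionally on $Y_0$. By \eqref{eq:G}, \eqref{eq:key} and \eqref{eq:life},
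\begin{align*}
\E[G(Z')]&=G(0)+\int\E\Big[a(Y_0)\frac{U_s(w(Y_0))}{w(Y_0)}\Big]\zeta(ds)\\
&\le G(0)+C\int\E[\Lambda_s(Z)]\,\zeta(ds)\le C\,\E[L].
\end{align*}
Dividing by $\E[W]$ proves the first claim of (d), and \eqref{eq:converse} follows.

\emph{Sharpness.} Let $x$ attain the maximum in \eqref{eq:C}, and let $w=x^2/(1+x)$. Take $\lambda=1$ and $X\equiv D>w$. For $0<\eta<x$, let the write times be exponential with mean $\eta^2$. Consider the causal writer with $Z=x$ if a request arrives in $(0,\eta]$, and $Z=\eta$ otherwise. As $\eta\to0$,
\[
\E[V]=\eta(1+x)+o(\eta),\qquad\E[V^2]=\eta x^2+o(\eta),
\]
so its age $\delta_\eta$ tends to $w/2$.

An update receives a request with probability at most $\eta+\eta^2$, and its grace period is at most $D$. Hence
\[
\limsup_{\eta\to0}\E[N]\le1+\frac{D}{1+x}.
\]
For $s\le D-w$ we have $u_s(w)=e^{-w}$. Since $\ell$ is continuous and does not depend on $\eta$, \eqref{eq:universal} gives
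\[
\liminf_{\eta\to0}N^*(\delta_\eta)\ge\frac{\ell(w)}{w}\ge(D-w)\frac{1-e^{-w}}{w}.
\]
As $D\to\infty$, the ratio of the second bound to the first tends to $(1+x)(1-e^{-w})/w=R(x)=C$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:exp}}
Scale time so that $\alpha=1$ and $\theta=1/\mu$. The stated timer has the water-filling form of \cite{lazy,wait}. For it, $V$ equals $V^*=\max(Y_0,b)$, and
\[
\E[V^*]=b+e^{-b}=\kappa,\qquad\E[V^{*2}]=b^2+2(b+1)e^{-b}=2\kappa.
\]
Its age is therefore $2$.

Let $g(w)=\ell(w)-w=\theta\Ein(\rho(1-e^{-\mu w}))$. By (a), $n_0-1=\E[g(Y)]$, and the timer has footprint $1+\E[g(Z+Y_1)]/\kappa$. The bound $g\le\theta\Ein(\rho)$ gives \eqref{eq:corup}. The function $g$ is strictly concave, and integration by parts gives $\E[g'(Y)]=\E[g(Y)]$. Hence
\[
\E[g(Z+Y_1)]<\E[g(Y)]+\E[Z]\,\E[g'(Y)]=\kappa(n_0-1),
\]
so the footprint is less than $n_0$.

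Now take any causal writer with age at most $2$, so that $\E[V^2]\le2\E[V]$. Since $V\ge Y_0$, we have $(V-b)^2\ge(V^*-b)^2$. Thus
\[
2(1-b)\E[V]\ge\E[V^2-2bV]\ge2(1-b)\kappa,
\]
and $b>1$ gives $\E[W]=\E[V]\le\kappa$. The requests that arrive during the write $Y_1$ alone produce a mean grace period of $\E[g(Y)]$. So $\E[L-W]\ge n_0-1$, which proves \eqref{eq:corlow}.

Finally, $\Ein'(x)\le1/x$ implies
\begin{align*}
\theta\Ein(\rho)-(n_0-1)&\le\theta\,\E[-\ln(1-e^{-\mu Y})]\\
&=\sum_{k\ge1}\frac{\theta^2}{k(\theta+k)}.
\end{align*}
This is finite and does not depend on $\lambda$, while $n_0\to\infty$ by \eqref{eq:log}. \hfill$\square$

\section{Numerical Evaluation and Discussion}
\begin{table}[t]
\centering
\caption{Footprints at age $2/\alpha$ for exponential write and read times with $\alpha=\mu$, rounded to two decimals}
\label{tab:num}
\begin{tabular}{lrrr}
\toprule
Read load $\rho$ & $10$ & $100$ & $1000$\\
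\midrule
\multicolumn{4}{l}{\emph{Writer that never waits}}\\
First bound in \eqref{eq:old} & 4.01 & 7.16 & 10.47\\
Series in \cite[Thm.~1(a)]{rcy} & 3.41 & 6.55 & 9.86\\
Upper bound from \eqref{eq:log} & 3.40 & 5.62 & 7.91\\
Exact value $n_0$ & 2.98 & 5.19 & 7.49\\
Lower bound from \eqref{eq:log} & 2.79 & 4.93 & 7.22\\
\midrule
\multicolumn{4}{l}{\emph{Optimum over causal writers}}\\
Upper bound \eqref{eq:corup} & 2.60 & 3.88 & 5.17\\
Lower bound \eqref{eq:corlow} & 2.10 & 3.33 & 4.61\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:num} evaluates the formulas at $\theta=1$, where \eqref{eq:law} gives $n_0=\Ein(\rho)+(1-e^{-\rho})/\rho$. At $\rho=1000$, the earlier bound allows $10.47$ copies, and the writer that never waits actually uses $7.49$. A timer with the same age uses at most about $5.17$, and no causal writer can go below about $4.61$.

The logarithmic growth in \eqref{eq:log} depends on the light tail of the read times. Suppose instead that $\bar F(x)=(1+x)^{-p}$ with $p>1$. The integral in \eqref{eq:u} lies between $t\bar F(s+t)$ and $t\bar F(s)$, so
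\[
-1\le\ell(w)-\Gamma(1-1/p)(\lambda w)^{1/p}\le w.
\]
For a constant write time and a fixed feasible age, \eqref{eq:per} now shows that $N^*$ grows like $\lambda^{1/p}$. By \eqref{eq:converse}, no causal writer avoids this growth.

The optimality of periodic writing relies on comparing writers at equal age. Since $\ell$ is concave, among timer writers with a constant write time and a given update \emph{rate}, the periodic one has the largest footprint. Irregular writing raises the age, however, and \eqref{eq:jensen} shows that lengthening the period is at least as good a use of that extra age.

The sharpness example shows what is gained by watching the readers. An update with no locks can be replaced at no cost in memory. The writer should replace such updates rapidly and pause once a reader arrives, so that later readers share the locked copy. Theorem~\ref{thm:main}(d) says that no other causal strategy or read-time distribution gives a larger ratio than this rule approaches with long constant reads.

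\section{Conclusion}
For RCU in steady state with Poisson requests and general i.i.d.\ read and write times, we found the optimal age-memory trade-off of timer writers. We showed that this trade-off is within the sharp factor $C\approx1.659$ of the optimum over all causal writers. With exponential write and read times, waiting preserves the age $2/\alpha$ and reduces the high-load footprint by the asymptotically optimal factor $\kappa\approx1.797$.

We have not determined the exact causal optimum for each fixed read-time distribution. In particular, the best constant for exponential reads may be smaller than $C$. Writers that can abort a write, and requests that are not Poisson, are also outside the present analysis.

\appendix
\begin{proof}[Proof of Lemma~\ref{lem:life}]
Let $H$ be the time from $Z$ until both the write $Y_1$ and all reads arriving in $(Z,Z+Y_1]$ have finished. By the strong Markov property, $H$ is independent of $\F_Z$, and its law does not depend on the writer. By \eqref{eq:Mlaw}, $\E[H]=\E[\ell(Y)]=G(0)$. The lifetime is
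\[
L=Z+\max(M_Z,H).
\]

Fix $h\ge0$ and consider the process $t+\max(M_t,h)$, which starts at $h$. Between arrivals, $M_t$ decreases at unit rate until it reaches zero, so the process grows at rate $\ind\{M_t\le h\}$. At $A_i$ it jumps by $(X_i-\max(M_{A_i-},h))^+$. For any $r\ge0$,
\[
\E[(X-\max(r,h))^+]=\int_h^\infty\ind\{r\le s\}\bar F(s)\,ds.
\]
Applying \eqref{eq:comp} to the jumps in $(0,Z]$ and then Tonelli's theorem, we obtain
\begin{multline*}
\E[Z+\max(M_Z,h)]=h+\E[\Lambda_h(Z)]\\
+\lambda\int_h^\infty\bar F(s)\,\E[\Lambda_s(Z)]\,ds.
\end{multline*}
Averaging $h$ over the law of $H$ gives \eqref{eq:life} with
\[
\zeta(ds)=\Prob(H\in ds)+\lambda\bar F(s)\,\Prob(H\le s)\,ds.
\]
This measure has mass at most $1+\rho$. The argument does not use $\bar y>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minor}]
Since $\bar F$ is right-continuous and $\bar F(s)>0$, the nonincreasing function $u_s$ is strictly decreasing near $0$. Hence $U_s(w)/u_s(w)>w$. As $\nu$ ranges over $(0,\infty)$, the quantity $(e^{\nu w}-1)/\nu$ ranges over $(w,\infty)$. Choose $\nu$ so that it equals $U_s(w)/u_s(w)$, and put $c=u_s(w)e^{\nu w}$. Then $ce^{-\nu w}=u_s(w)$ and $\tilde U(w)=U_s(w)$.

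The function $\phi(t)=\ln u_s(t)-\ln(ce^{-\nu t})$ is continuous and convex, and $\phi(w)=0$. It has the same sign as the derivative of $U_s-\tilde U$, and $U_s-\tilde U$ vanishes at $0$ and at $w$. So $\phi$ cannot be positive throughout $[0,w)$. By convexity, the set $\{t\in[0,w]:\phi(t)\le0\}$ is then an interval $[t_1,w]$ with $t_1<w$, and $\phi\ge0$ on $[w,\infty)$.

Thus $U_s-\tilde U$ starts at zero and is nondecreasing on $[0,t_1]$. It is nonincreasing on $[t_1,w]$, where it ends at zero, and it is nondecreasing after $w$. It is therefore nonnegative everywhere.
\end{proof}

\end{document}
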